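# Ridesharing with Private Driver Costs: The Limits of Temporal Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridesharing platforms let drivers decline any dispatch, and respond by planning again from the current state. Ma, Fang and Parkes showed that when drivers have identical, known costs, such a *temporally consistent* mechanism can be incentive compatible, envy-free, budget balanced and welfare-optimal. We study drivers whose costs are private and may be infinite. We consider randomized mechanisms that replan from scratch whenever a driver declines or revises her report, are exactly incentive compatible at every cost profile, and keep spending bounded however many drivers arrive and however early.

Our main result is a no-trade theorem. If such a mechanism is anonymous, then in no economy does it ask any driver to incur a positive cost. If it is only envy-free, the same holds in the limit when drivers' names are drawn at random from a growing pool. Without envy-freeness, the best worst-case guarantee is exactly half the value of any allocation minus its cost, and a seniority rule attains it. Finally, when demand is uncertain and i.i.d. drivers learn their costs over time, committed posted prices have an equilibrium that raises this fraction to $1-1/e$. No mechanism with bounded spending and no fines guarantees more.

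## 1 Introduction

Drivers value flexible work because their alternatives change from hour to hour, in ways that a platform does not observe [Chen et al., 2019]. A driver may receive a delivery order from another app, or be needed at home. The platform would like to keep the drivers whose alternatives are worst and let the others go, without binding anyone to a contract.

Ma, Fang and Parkes [2022], henceforth MFP, formalized operation without contracts. Drivers may decline dispatches at no charge. After a deviation the platform plans again, using the current state and nothing else. They call this *temporal consistency*. Their Spatio-Temporal Pricing (STP) mechanism has this property, and is also subgame-perfect incentive compatible, welfare-optimal, budget balanced and envy-free. Flexibility thus costs nothing in their model. That model has complete information and identical driver costs, and MFP leave information asymmetry largely open.

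Private costs create three difficulties that reinforce each other:

- (Displacement) A driver who claims to have nothing better to do can lead the platform to let her competitors go.
- (Hold-up) Once they have gone, she can announce a good outside offer. A platform that plans afresh cannot hold her to the earlier claim.
- (Repeated asking) If the platform meets her demand only with some probability, she can trigger another plan and ask again.

An obvious defense is to keep a backup driver. But a backup must be paid to stay, so the position of backup is itself worth capturing, and calls for a second backup. We show that under envy-freeness this regress never ends.

### 1.1 Our results

**The model.** We use MFP's network of locations and periods, with known rider values. Each driver has a private cost for every trip and for exiting. Costs may be infinite, so a driver with no outside work to go to cannot be removed from the market.

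A *replanning mechanism* collects cost reports and draws a plan. It starts over whenever a driver declines a dispatch or revises her report. We require that truthful, obedient behavior be an exact best response at every cost profile. We also require that expected spending have a bound that depends neither on the drivers nor on how early they arrive. This allows any fixed subsidy.

A mechanism is *$\lambda$-efficient* if its expected welfare is at least $\lambda V-C$ for every allocation with rider value $V$ and driver cost $C$.

**Main results.** Theorem 1 shows that envy-free replanning shuts the market down. Take any economy, and draw the drivers' names at random from a growing pool. The expected cost that the mechanism asks drivers to incur tends to zero. For a mechanism that ignores names, it is exactly zero. The conclusion holds for every network and every number of riders, so a thick market does not help.

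Theorem 2 finds what can be recovered by giving up envy-freeness. A seniority rule that pays each driver half the value of the riders she serves is $1/2$-efficient. No replanning mechanism, even a randomized one, has a better worst-case guarantee.

Theorem 3 gives up temporal consistency instead. It allows uncertain demand, and i.i.d. drivers who learn their costs over time. Uniform posted prices lose no more than would be lost by making the supply on each trip Poisson. No mechanism without fines can guarantee a smaller loss.

| Setting (private costs, bounded spending) | Best worst-case $\lambda$ |
|---|---|
| Replanning, envy-free | $0$ (Theorem 1) |
| Replanning | $1/2$ (Theorem 2) |
| No replanning required, drivers know their costs in advance | $1$ (VCG) |
| No replanning required, i.i.d. drivers learn their costs over time, no fines | $1-1/e$ (Theorem 3) |

The first three rows concern every cost profile, and the last concerns expected welfare in a Bayes–Nash equilibrium.

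The operational lesson is that a platform facing private costs needs either a memory of its own promises or a standing priority among drivers.

### 1.2 Related Work

MFP prove that their desiderata cannot be met in dominant strategies, and give an example in which a driver profits by misreporting her entry and then triggering a replan. Our theorems concern ex post equilibrium, and rule out even approximate efficiency. Cashore et al. [2022] extend spatio-temporal pricing to stochastic demand and obtain approximate equilibria in large markets. Rheingans-Yoo et al. [2019] elicit location preferences in a stationary continuum model, and in general use penalties to do so.

Dynamic VCG mechanisms [Bergemann and Välimäki, 2010; Athey and Segal, 2013] are efficient, but may require agents to pay. Fines play the same role when task completion is uncertain [Porter et al., 2008].

Theorem 1 is in the tradition of Myerson and Satterthwaite [1983] and Hagerty and Rogerson [1987]. Here, however, only one side has private information, and a static auction would be efficient. Sunk costs are known to disturb spot markets [Mailath et al., 2004]. In the ratchet effect [Laffont and Tirole, 1988], the principal remembers but cannot commit, whereas our platform commits to a rule but does not remember. Zhang and Conitzer [2021] show that memoryless mechanisms can be far from optimal for a principal facing a single agent.

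The mechanisms we use are adaptations of known ones. The seniority rule is the cost-scaled greedy algorithm of Nikolakaki et al. [2021], which Deng et al. [2024] turn into posted prices for static procurement. The benchmark $\lambda V-C$ comes from that literature. The Poisson guarantee is a correlation gap argument [Agrawal et al., 2012; Yan 2011; Barman et al., 2021]. Its converse uses the idea that limited liability attracts unreliable contractors [Burguet et al., 2012], and is related to the effect of withdrawal rights on screening [Krähmer and Strausz, 2015]. The contributions of this paper are the no-trade theorem and the two matching impossibility bounds.

## 2 Preliminaries

There are finitely many locations and periods. A *trip* $e$ specifies an origin, a destination and a starting time. Waiting in place is a trip that lasts one period. The riders who request $e$ have known values $v_e(1)\ge v_e(2)\ge\cdots$, and we extend this list with zeros. Let
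$$g_e(x)=v_e(1)+\cdots+v_e(x).$$

Each driver has a *name* in $\mathbb N$. An *economy* consists of the network, the riders, and finitely many drivers who are available at given locations in the first period. A driver follows a *path*: a sequence of trips that ends with an exit or at the horizon. Exit means taking outside work, and is irreversible. Merely logging off counts as waiting, since the driver can log on again.

A driver has a private cost in $[0,\infty]$ for each trip and for exiting at each location and time. Her utility is her total payment minus her total cost. We measure costs relative to her best alternative, so that from every position she has a continuation of cost zero.

An *allocation* gives each driver a path. If $X_e$ drivers take trip $e$, its value is $V=\sum_e g_e(X_e)$. We write $C$ for its total cost. Welfare is the value of the riders served minus the drivers' costs.

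The *state* consists of the remaining periods, the remaining riders, and the names and positions of the drivers who have not exited.

**Definition 1 (Replanning mechanism).** A replanning mechanism maps a state, together with the drivers' reported future costs, to a probability distribution over *plans*. A plan specifies paths, rider assignments and per-period payments.

In each period, every available driver sees her dispatch and accepts or declines it. A driver who declines carries no rider, makes and receives no payment in that period, and may take any action. If anyone declines or asks to revise her report, the next period begins with new reports and an independent draw of a new plan. Otherwise the plan continues.

This is MFP's temporal consistency with a reporting stage added. It includes mechanisms that recompute in every period.

**Definition 2 (Admissibility).** A replanning mechanism is *admissible* if it has two properties.

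1. (Incentive compatibility) In every state at which a plan is drawn, and for every cost profile, reporting truthfully and accepting all dispatches maximizes each driver's expected utility when the others do the same.
2. (Bounded spending) Expected total payments to drivers are at most a number $B$. This number may depend on the network and the remaining riders. It may not depend on the drivers, or on the number of riderless periods that precede these riders.

A budget balanced mechanism that is individually rational for riders has bounded spending, with $B$ equal to the total rider value.

**Definition 3 (Fairness).** A mechanism is *envy-free* if, whenever a plan is drawn, two drivers with the same position and the same costs have the same expected utility. It is *anonymous* if renaming the drivers only renames the plan.

Every anonymous mechanism is envy-free. An envy-free mechanism may still use names, for example to decide which of two identical drivers works.

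**Definition 4 (Efficiency).** A replanning mechanism is *$\lambda$-efficient* if, from every state and cost profile, its expected welfare is at least $\lambda V-C$ for every allocation of the remaining periods.

**Example 1 (The midnight flight).** One rider with value 10 arrives at an airport at midnight. At 11pm, drivers 1 and 2 have outside offers worth 4 and 5, which are lost if they stay. VCG keeps driver 1 and pays her 5.

Suppose VCG is rerun at each replan. Driver 2 can report that she has no offer, so that driver 1 is sent away. She then triggers a replan. As the only driver left she is paid 10, and gains $10-5$.

Without replanning there is no difficulty. Run VCG once, and pay each driver only if she completes her assigned path. This is truthful, optimal and envy-free. A driver's payment is at most the sum of $v_e(X_e)$ over her trips, so there is no deficit. Private costs alone are therefore not the obstacle.

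## 3 Envy-Free Replanning

We now state the main result.

**Theorem 1 (No trade).** *Let a replanning mechanism be admissible and envy-free. Fix any economy, and give its drivers distinct names drawn uniformly at random from $\{1,\dots,K\}$. As $K\to\infty$, the expected total cost that drivers incur under the mechanism tends to zero. If the mechanism is anonymous, this cost is zero for every choice of names.*

In particular, suppose that every trip requested by a rider has a positive cost for every driver. Then the probability that any rider is served tends to zero. No envy-free admissible mechanism is $\lambda$-efficient for any $\lambda>0$.

The economy in the theorem can be very simple, and need not itself offer any opportunity for manipulation. What matters is that the mechanism cannot tell whether this economy is the end of a longer one.

### 3.1 Waiting for the market to open

Fix a network and its riders, and add a riderless *prelude* before the first period. We count the prelude backward. Period $h\ge1$ is $h$ periods before the original start, and $h=0$ is the start itself.

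In the prelude, waiting is free, while moving or exiting has infinite cost. The one exception is that a driver may hold an *offer* $(s,\gamma)$. In period $s\ge 1$ she can then exit for free, and staying costs her $\gamma$. A *profile at $h$* is a finite set of named drivers whose offers, if any, are due in periods $s\le h$.

Fix a location. An *idle* driver waits there, has no offer, and has zero cost for every action from the original start onward. An *$(s,\gamma)$-driver* is the same, except that she holds the offer $(s,\gamma)$. If she stays in period $s$, she becomes idle.

Let $R_i(h,\theta)$ be the expected utility of an idle driver named $i$ when a plan is drawn at $h$ and the other drivers form the profile $\theta$.

The first lemma shows that a small chance of being retained, available many times, is almost as good as a sure payment.

**Lemma 1 (Repeated asking).** *Let the mechanism be admissible, let $\theta$ be a profile at $h$, and let $H\ge h$. Suppose there are at least $\ell$ periods $s\in(h,H]$ with the following property: if a plan is drawn at $s$ for $\theta$ together with an $(s,\gamma)$-driver named $j$, then $j$ is told to stay with probability at least $x$. Then*
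$$R_j(H,\theta)\ge\gamma\bigl(1-(1-x)^\ell\bigr).$$

### 3.2 Competition does not lower pay

**Definition 5.** A payoff $c>0$ *survives $m$ rivals* if, for every $N$, there are a period $h$, a profile $\theta$ at $h$ with at least $m$ idle drivers, and $N$ names $i$ outside $\theta$ with $R_i(h,\theta)\ge c$.

An idle rival would do the same work for nothing, so one might expect a single rival to drive pay to zero. The next lemma, which does not assume envy-freeness, shows otherwise.

**Lemma 2 (One more rival).** *Under an admissible mechanism, if $c$ survives $m$ rivals, then every $c'\in(0,c)$ survives $m+1$ rivals.*

Both lemmas are proved in Appendix A.1. For the idea behind Lemma 2, add a large group of earlier drivers whose offers are worth slightly less than $c$. The budget cannot reward them all, so some member gets almost nothing. She could pretend to be idle, wait for the others to leave, and collect $c$.

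To deter her, the mechanism must sometimes pay another member to stay, although she is present and apparently idle. That member is being paid in the presence of $m+1$ idle drivers. A counting argument finds a single profile in which many names have many such chances, and Lemma 1 turns those chances into a payoff close to $c$.

Theorem 1 follows by iteration (Appendix A.2). If the mechanism ever reimburses a cost, a driver without that cost can collect the reimbursement, so some positive payoff survives zero rivals. Half of this payoff then survives any number of rivals. Envy-freeness gives the same payoff to all of the rivals, which exceeds the budget.

## 4 The Seniority Mechanism

Lemma 2 leaves one way out. A driver may keep her pay in the presence of rivals, provided that the rivals do not get the same pay.

**Definition 6 (Seniority mechanism).** Consider the drivers in increasing order of name. If $s_e$ earlier drivers have been assigned trip $e$, offer the current driver the price $v_e(s_e+1)/2$ for it. Assign her a path that maximizes total price minus reported cost, breaking ties lexicographically by a fixed order on actions. On each of her trips she carries the highest-value unassigned rider, if there is one, and that rider pays her price.

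**Theorem 2.** *The seniority mechanism is admissible, strictly budget balanced, individually rational for riders, and $1/2$-efficient. No admissible replanning mechanism is $\lambda$-efficient for any $\lambda>1/2$, even if there is only one rider.*

**Example 1 (Continued).** Driver 1 is offered 5 and stays. Driver 2 is offered nothing and leaves. No report by driver 2 changes the dispatch of driver 1, so she cannot clear the field.

The proof is in Appendix A.3. For the impossibility, take one rider of value 1. A lone driver can secure almost $\lambda$ by repeated asking, and by Lemma 2 this payoff survives an idle rival. With an idle rival present, however, a $\lambda$-efficient mechanism can afford to waste only $1-\lambda$.

The difficulty is that a mechanism might deliver the payoff by a lottery or an unconditional bonus, which wastes little. We exclude lotteries by repeated asking, and bonuses by adding many drivers with high offers who could claim them. It follows that $\lambda\le1-\lambda$.

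## 5 Committed Prices

We now let the platform keep its promises. VCG is then optimal if drivers know their costs in advance. We therefore turn to the case in which they do not, and allow uncertain demand as well.

A public process $\omega$ determines the riders, and those requesting a trip are known when the trip starts. Each of $n$ drivers observes her own sequence of private signals. These sequences are i.i.d. across drivers and independent of $\omega$. All variables take finitely many values, and their laws are known.

The cost of a path is any function, with values in $[0,\infty]$, of the path, $\omega$ and the driver's signals. This function also encodes where and when she can start. Staying out costs zero.

A *policy* chooses the drivers' actions from the public history and all private signals received so far. For a given policy, let $X_e^*$ be the number of drivers on trip $e$, and let $C^*$ be the expected total cost. Define
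$$G_e(x)=\mathbb E\,g_e(\mathrm{Poi}(x)),$$
where the expectation is over a Poisson variable with mean $x$.

A *mechanism without fines* is any finite game in which each driver can stop at any time, and in which her total payment is never negative. It may use messages, memory and exclusion.

**Theorem 3.**

*(a) There are prices $p_e\ge0$, depending only on the public history, with the following property. If every driver is paid $p_e$ for taking trip $e$, there is a symmetric equilibrium whose expected welfare is at least*
$$\mathbb E\sum_e G_e(X_e^*)-C^*$$
*for every policy. Charging the served riders on each trip the uniform price $v_e(X_e)$ balances the budget in expectation.*

*(b) Fix a list of rider values with $v(1)>0$, an integer $k\ge1$, a bound $B$, and $\varepsilon>0$. There is an economy in which these riders request a single trip, and a policy with $X^*=k$ with probability at least $1-\varepsilon$, such that the following holds. In every Bayes–Nash equilibrium of every mechanism without fines, if expected payments are at most $B$, then expected welfare is at most $G(k)-C^*+\varepsilon$.*

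For each list of rider values, the best guarantee is therefore exactly $\inf_{k\ge1}G(k)/g(k)$. For one rider this equals $1-1/e$. It is never smaller, since $G(k)/g(k)\ge \mathbb E\min\{\mathrm{Poi}(k),k\}/k\ge1-1/e$. For $k$ riders of equal value it equals $1-k^ke^{-k}/k!\approx1-1/\sqrt{2\pi k}$.

The proof is in Appendix A.4. The price in (a) is the expected value of the rider whom one more driver on that trip would serve, in the spirit of STP. In (b), a few reliable drivers are mixed with many casual ones. Any terms that attract the former also attract the latter, and the number of casual drivers who show up is nearly Poisson.

## 6 Concluding Remarks

With identical, known costs, a platform can replan freely and treat drivers equally at no loss. With private costs and the requirements of Definition 2, it cannot do both and still trade.

**Modeling assumptions.** Theorem 1 and the impossibility in Theorem 2 use exact ex post incentive compatibility, and a mechanism defined for arbitrarily many drivers and arbitrarily long preludes. They also use that any driver can trigger a replan, and that a driver without an offer cannot be sent out of the market. They do not cover Bayesian or approximate incentives. Rider values are known throughout, and the seniority mechanism may charge different prices to riders on the same trip.

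**Thick markets.** Theorem 1 holds for any number of riders, but the bound of $1/2$ is proved with one. We do not know how efficient a replanning mechanism that uses names can be when every trip has many riders.

**Limited memory.** The prices of Theorem 3 are fixed in advance for each public history, and do not react to drivers' mistakes. A natural question is how little a platform must remember in order to react to mistakes while remaining envy-free.

## References

- S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.
- S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 2013.
- S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
- D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 2010.
- R. Burguet, J.-J. Ganuza and E. Hauk. Limited liability and mechanism design in procurement. *Games and Economic Behavior*, 2012.
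- J. M. Cashore, P. I. Frazier and É. Tardos. Dynamic pricing provides robust equilibria in stochastic ride-sharing networks. arXiv:2205.09679, 2022.
- M. K. Chen, J. A. Chevalier, P. E. Rossi and E. Oehlsen. The value of flexible work: Evidence from Uber drivers. *Journal of Political Economy*, 2019.
- Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas and S. Zuo. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513, 2024.
- K. Hagerty and W. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 1987.
- D. Krähmer and R. Strausz. Optimal sales contracts with withdrawal rights. *Review of Economic Studies*, 2015.
- J.-J. Laffont and J. Tirole. The dynamics of incentive contracts. *Econometrica*, 1988.
- H. Ma, F. Fang and D. C. Parkes. Spatio-temporal pricing for ridesharing platforms. *Operations Research*, 2022. arXiv:1801.04015.
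- G. Mailath, A. Postlewaite and L. Samuelson. Sunk investments lead to unpredictable prices. *American Economic Review*, 2004.
- R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.
- S. M. Nikolakaki, A. Ene and E. Terzi. An efficient framework for balancing submodularity and cost. *KDD*, 2021.
- R. Porter, A. Ronen, Y. Shoham and M. Tennenholtz. Fault tolerant mechanism design. *Artificial Intelligence*, 2008.
- D. Rheingans-Yoo, S. D. Kominers, H. Ma and D. C. Parkes. Ridesharing with driver location preferences. *IJCAI*, 2019.
- Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.
- H. Zhang and V. Conitzer. Automated dynamic mechanism design. *NeurIPS*, 2021.

## Appendix A Proofs

We use two facts about an admissible mechanism at a state where a plan is drawn.

**(F1)** Every driver's expected utility is nonnegative, because she can decline everything and follow a continuation of cost zero. Hence the expected utilities sum to at most $B$, and no driver is assigned an action of infinite cost with positive probability.

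**(F2)** Suppose the current period is $s$, and an $(s,\gamma)$-driver is told to stay with probability $x$. Then the expectation of her total payment times the indicator of this event is at least $\gamma x$. Otherwise she would gain by declining and exiting whenever she is told to stay.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $R(s)=R_j(s,\theta)$. In a period $s\in(h,H]$, every driver in $\theta$ waits, by (F1). The idle driver $j$ can decline and wait, which triggers a replan. So $R(s)\ge R(s-1)$.

She can also report the offer $(s,\gamma)$. Let $x_s$ be the probability that she is then told to stay. If she is, she accepts the whole plan, which costs her nothing. If not, she declines and waits. By (F2) and incentive compatibility,
$$R(s)\ge x_s\gamma+(1-x_s)R(s-1).$$

Thus $(\gamma-R(s))^+$ is at most $\gamma$ at $s=h$ and never increases with $s$. In each of the $\ell$ given periods it is at most $1-x$ times its previous value. ∎

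**Proof of Lemma 2.** Fix $c'\in(0,c)$ and a target number $N$ of names. Choose $\gamma\in(c',c)$, and an integer $b\ge2$ with $B/b\le(c-\gamma)/2$. Let
$$x=\frac{c-\gamma}{2cb}.$$
Choose integers $K,L\ge2b$ with $K\ge8b^3N$ and
$$\gamma\bigl(1-(1-x)^{L/(8b^3)}\bigr)\ge c'.$$

Since $c$ survives $m$ rivals, there are a period $h$, a profile $\theta$ at $h$ with at least $m$ idle drivers, and a set $\Omega$ of $K$ names outside $\theta$ with $R_i(h,\theta)\ge c$ for all $i\in\Omega$.

A *block* is a set of drivers with distinct names from $\Omega$, in which each member $j$ is an $(s_j,\gamma)$-driver, and the periods $s_j$ are distinct elements of $\{h+1,\dots,h+L\}$.

*Step 1: In every block of size $b$, someone is paid to stay.* Draw a plan at $h+L$ for $\theta$ together with the block. By (F1), some member $i$ of the block has expected utility at most $B/b$.

Consider the following deviation by $i$. In each period from $h+L$ down to $h+1$, she reports that she is idle, declines her dispatch, and waits. From period $h$ on, she is truthful and accepts. She loses her offer, at a cost of $\gamma$, and a new plan is drawn in every period down to $h$.

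For each other member $j$, consider the profile at $s_j$ that consists of $\theta$, an idle driver named $i$, and the members other than $i$ whose offers are due in periods $s\le s_j$. Let $x_j$ be the probability that $j$ is told to stay when a plan is drawn for this profile.

Under the deviation, all members other than $i$ exit with probability $\prod_j(1-x_j)\ge1-\sum_jx_j$. In that event, $i$ obtains $R_i(h,\theta)\ge c$ from period $h$ on. Otherwise she obtains at least zero. Incentive compatibility gives
$$c\Bigl(1-\sum_{j\ne i}x_j\Bigr)-\gamma\le\frac Bb\le\frac{c-\gamma}{2}.$$
Hence $x_j\ge x$ for some $j\neq i$. Fix one such pair $(i,j)$ for each block.

*Step 2: Many blocks share the same environment.* Remove $j$ from the block, leaving a block $A$ of size $b-1$ that contains $i$. The offer periods of $A$ split the rest of $\{h+1,\dots,h+L\}$ into at most $b$ runs of consecutive periods. Label the original block by $(A,i,I)$, where $I$ is the run that contains $s_j$. A block is determined by its label and the pair $(j,s_j)$.

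Let $\beta_r$ be the number of blocks of size $r$. Then $\beta_b/\beta_{b-1}=(K-b+1)(L-b+1)/b$, and there are at most $b^2\beta_{b-1}$ labels. Some label $(A,i,I)$ therefore occurs with at least
$$\frac{(K-b+1)(L-b+1)}{b^3}\ge\frac{KL}{4b^3}$$
different pairs $(j,s_j)$.

Names that appear in fewer than $L/(8b^3)$ of these pairs account for at most $KL/(8b^3)$ pairs in total. Any other name accounts for at most $L$. So at least $K/(8b^3)\ge N$ names each appear with at least $L/(8b^3)$ periods.

*Step 3: Repeated asking.* Let $\theta'$ consist of $\theta$, an idle driver named $i$, and the members of $A$ other than $i$ whose offer periods are smaller than those in $I$. This is a profile at $\min I-1$, and it has at least $m+1$ idle drivers.

For every pair $(j,s_j)$ with the chosen label, the profile that defines $x_j$ is exactly $\theta'$ together with an $(s_j,\gamma)$-driver named $j$. Lemma 1 now gives $R_j(h+L,\theta')\ge c'$ for each of the $N$ names found in Step 2. None of these names is in $\theta'$. ∎

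### A.2 Proof of Theorem 1

Suppose the economy has $k$ drivers, and that the expected total cost does not tend to zero. Then there are $\eta>0$ and one of the $k$ drivers whose expected cost is at least $\eta$ for infinitely many $K$. Use her location to define idle drivers.

For any assignment of names, (F1) shows that her expected payment is at least her expected cost. An idle driver in her place can copy her report and accept the plan at no cost. So the idle driver's utility is at least this expected cost.

For each of these values of $K$, averaging gives a naming $\theta$ of the other $k-1$ drivers such that the mean of $R_j(0,\theta)$, over the remaining $K-k+1$ names $j$, is at least $\eta$. Since $R_j\le B$, at least a fraction $\eta/(2B)$ of those names have $R_j(0,\theta)\ge\eta/2$. As $K$ is unbounded, $\eta/2$ survives zero rivals.

Apply Lemma 2 along a strictly decreasing sequence of payoffs in $(\eta/4,\eta/2]$. It shows that $\eta/4$ survives $m$ rivals for every $m$. There is thus a state with at least $m+1$ idle drivers, one of whom has expected utility at least $\eta/4$.

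These drivers have the same position and costs, so by envy-freeness they all have this utility. Then (F1) gives $(m+1)\eta/4\le B$, which is false for large $m$.

An anonymous mechanism is envy-free, and its expected cost does not depend on the names. That cost must therefore be zero. ∎

### A.3 Proof of Theorem 2

**Part (i): The seniority mechanism.** Each payment is made by a rider and is half her value. This gives strict budget balance, individual rationality for riders, and bounded spending.

Fix a driver $i$, and suppose the others are truthful and accept. We claim that the drivers senior to $i$ follow their original paths whatever $i$ does. Proceed by induction on seniority. At a replan, if all drivers senior to $j$ are assigned the remainders of their paths, then $j$ faces the same prices as before on the remaining trips. The remainder of a lexicographically first optimal path is lexicographically first among the optimal continuations, so $j$ is also assigned the remainder of her path.

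The price that $i$ is offered for each trip is therefore fixed. Any strategy of hers results in some path, and pays her at most these prices along it. Reporting truthfully and accepting achieves the best such path.

Let the mechanism's allocation have loads $X_e$, value $V$ and cost $C$. Let another allocation have $X_e^*$, $V^*$ and $C^*$. Every driver is offered at least $v_e(X_e+1)/2$ for trip $e$, and could have been assigned her path in the other allocation. Summing over drivers,
$$\frac V2-C\ \ge\ \frac12\sum_eX_e^*\,v_e(X_e+1)-C^*\ \ge\ \frac{V^*-V}{2}-C^*.$$
The second inequality uses $g_e(X_e^*)\le g_e(X_e)+X_e^*v_e(X_e+1)$. Hence $V-C\ge V^*/2-C^*$.

**Part (ii): No mechanism does better.** Take one location and one period with a single rider of value 1, preceded by a prelude. Let the mechanism be admissible and $\lambda$-efficient, with $\lambda\in(0,1]$. Fix $c\in(0,\lambda)$. We show that $c\le1-\lambda$, which implies $\lambda\le1/2$.

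*Step 1: The payoff $c$ survives one rival.* Let $\gamma\in(c,\lambda)$. If a lone $(s,\gamma)$-driver is told to stay with probability $x$, expected welfare is at most $x$. Keeping her has value 1 and cost $\gamma$, so $x\ge\lambda-\gamma$.

By Lemma 1, every payoff in $(0,\gamma)$ survives zero rivals. By Lemma 2, $c$ survives one. The profiles constructed contain only idle drivers and $(s,\gamma')$-drivers, for various $\gamma'$.

*Step 2: Bonuses are small.* Let $T$ be large and put $M=T^2$. Choose $h$, a profile $\theta$ at $h$ with an idle driver, and a set $\Omega$ of $T^3+1$ names outside $\theta$ with $R_j(h,\theta)\ge c$ for all $j\in\Omega$.

Partition $\Omega$ uniformly at random into a single name $j$ and batches $D_1,\dots,D_T$ of size $T^2$. Make the members of $D_t$ into $(h+t,M)$-drivers. Let $\theta_0=\theta$, and let $\theta_t$ be $\theta_{t-1}$ together with $D_t$.

Draw a plan at $h+t$ for $\theta_t$ together with an $(h+t,\gamma)$-driver named $j$. Let $u_t(\gamma)$ be her expected utility, and let $x_t(\gamma)$ be the probability that she is told to stay.

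At $\gamma=M$, she has the same costs as the members of $D_t$. Given the other batches, she is a uniformly random member of $D_t\cup\{j\}$. By (F1), the mean of $u_t(M)$ over partitions is at most $B/T^2$. We can therefore fix a partition with
$$u_t(M)\le B/T\quad\text{for all }t. \tag{1}$$

*Step 3: Consequences of efficiency and incentives.* In each profile $\theta_t$, with or without an offer for $j$, the rider can be served at no cost by the idle driver in $\theta$. So $\lambda$-efficiency bounds the expected total cost by $1-\lambda$. It follows that
$$\gamma\,x_t(\gamma)\le1-\lambda, \tag{2}$$
and that some member of $D_t$ is told to stay with probability at most $1/M$.

Write $R_t=R_j(h+t,\theta_t)$, so that $R_0\ge c$ and $R_t\le B$. An idle driver $j$ can decline and wait. She can also report the offer $(h+t,\gamma)$ and proceed as in Lemma 1. In both cases she obtains $R_{t-1}$ after declining, provided all of $D_t$ exits. Hence
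$$R_t\ge(1-1/M)R_{t-1}, \tag{3}$$
$$R_t\ge\gamma\,x_t(\gamma)+\bigl(1-x_t(\gamma)-1/M\bigr)R_{t-1}. \tag{4}$$

An $(h+t,0)$-driver can imitate an idle one, so $R_t\le u_t(0)$. Incentive compatibility among offers gives $u_t(\gamma')\ge u_t(\gamma)-(\gamma'-\gamma)x_t(\gamma)$ for all $\gamma,\gamma'\ge0$. Thus $u_t$ is convex with subgradient $-x_t$. Using (1),
$$R_t\le u_t(M)+\int_0^Mx_t(\gamma)\,d\gamma\le\frac BT+\int_0^Mx_t(\gamma)\,d\gamma. \tag{5}$$

*Step 4: Lotteries do not help.* Since $R_T-R_0\le B$, some $t$ has $R_t-R_{t-1}\le B/T$. Let $r=R_{t-1}$ and $\delta=2B/T$. By (3), we have $r\ge c-1/T$ and $R_t\ge r-B/M$. By (4),
$$x_t(\gamma)\,(\gamma-r)\le R_t-r+B/M\le\delta.$$

In (5), bound $x_t$ by (2) on $[0,r]$, and by $\min\{1,\delta/(\gamma-r)\}$ on $(r,M]$. For large $T$ this gives
$$r-\frac BM\le\frac BT+\int_0^r\min\Bigl\{1,\frac{1-\lambda}{\gamma}\Bigr\}d\gamma+\delta\Bigl(1+\ln\frac M\delta\Bigr).$$
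Rearranging,
$$\int_0^r\Bigl(1-\frac{1-\lambda}{\gamma}\Bigr)^+d\gamma\le\delta\Bigl(2+\ln\frac M\delta\Bigr).$$
The right side tends to zero as $T\to\infty$, and $r\ge c-1/T$. Therefore $c\le1-\lambda$. ∎

### A.4 Proof of Theorem 3

Note that $G'(x)=\mathbb E\,v(\mathrm{Poi}(x)+1)$ is nonincreasing, so $G$ is concave.

**Part (a).** Consider the pure strategies of one driver that use only the public history and her own signals, and that have finite expected cost. There are finitely many.

For a mixture $\sigma$ of these, let $C(\sigma)$ be the expected cost, and let $x_e(\sigma)$ be the probability of taking $e$ conditional on $\omega$. Both are linear in $\sigma$, and $x_e$ depends only on the public history when $e$ starts. If all drivers use $\sigma$ independently, expected welfare is
$$W(\sigma)=\mathbb E\sum_eg_e\bigl(\mathrm{Bin}(n,x_e(\sigma))\bigr)-nC(\sigma).$$
Let $\sigma$ maximize $W$, and set
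$$p_e=\mathbb E\bigl[v_e\bigl(\mathrm{Bin}(n-1,x_e(\sigma))+1\bigr)\,\big|\,\omega\bigr].$$

The derivative of the expected value of trip $e$ with respect to $x_e$ is $np_e$. The first-order condition at $\sigma$ therefore says that $\sigma$ maximizes $\mathbb E\sum_ep_ex_e(\cdot)-C(\cdot)$. A driver's payoff does not depend on the others' actions, and their signals tell her nothing about her own future signals or about future demand. So it is an equilibrium for all to use $\sigma$.

Conditional on $\omega$, we have $\mathbb E[X_ev_e(X_e)]=nx_ep_e$. Expected receipts thus equal expected payments.

Now fix a policy with finite $C^*$, and let $z_e=\mathbb E[X_e^*\mid\omega]$. Consider the strategy $\sigma'$ in which a driver picks a uniformly random role in the policy, simulates the other drivers' signals, and acts as the policy directs. Then $x_e(\sigma')=z_e/n$ and $C(\sigma')=C^*/n$.

For a nonnegative integer $Y$, we have $g(y+Y)\le g(y)+Yv(y+1)$, with equality if $Y\in\{0,1\}$. Replacing a Bernoulli summand by a Poisson summand with the same mean therefore cannot increase the expectation of $g$. Doing this $n$ times, and then applying Jensen's inequality,
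$$W(\sigma)\ge W(\sigma')\ge\mathbb E\sum_eG_e(z_e)-C^*\ge\mathbb E\sum_eG_e(X_e^*)-C^*.$$

**Part (b).** Let $c=G'(k)>0$. To serve the riders, a driver must *set out* toward their origin in the first period, and then make their trip in the second. She can stop at no further cost in either period, and all other actions have infinite cost. Each of the $n$ drivers is independently of one of two kinds, which she knows.

- With probability $\mu/n$ she is *regular*. Setting out costs $c$, and the trip is free.
- Otherwise she is *casual*. Setting out costs $q(c-\delta)$. In the second period she learns that the trip is free, with probability $q$, or that it costs $v(1)$.

Here $q\in(0,1)$ and $\delta\in(0,c)$ are small. Choose $\mu$ so that, for all large $n$, there are at least $k$ regular drivers with probability at least $1-\varepsilon$. The policy sends $k$ regular drivers, or all of them if there are fewer. Its cost satisfies $C^*\le ck$.

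Fix a mechanism and an equilibrium. Conditional on driver $i$ being regular, let $a_i$ be the probability that she sets out, and let $\pi_i$ be her expected payment. She could stay out, so $\pi_i\ge ca_i$.

When $i$ is casual, she can imitate her regular self in the first period, continue to do so if the trip turns out to be free, and stop otherwise. Payments are nonnegative, so her expected utility is at least
$$q\pi_i-q(c-\delta)a_i\ge q\delta a_i.$$
Expected utilities are nonnegative and sum to at most $B$. For $n\ge2\mu$, this gives $\sum_ia_i\le2B/(q\delta)$. The expected number of regular drivers who set out is then at most $2\mu B/(nq\delta)$, and each adds at most $v(1)$ to welfare.

Suppose that $m$ casual drivers set out. The number for whom the trip is free is distributed as $\mathrm{Bin}(m,q)$. This is stochastically dominated by $\mathrm{Poi}(\rho m)$, where $\rho=-\ln(1-q)$. Any other casual driver who makes the trip costs at least as much as she adds. With $\tilde c=(c-\delta)q/\rho$, expected welfare is therefore at most
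$$\sup_{x\ge0}\{G(x)-\tilde c\,x\}+\frac{2\mu B\,v(1)}{nq\delta}.$$

The supremum is a finite convex function of $\tilde c>0$, and hence continuous. At $\tilde c=c$ it equals $G(k)-ck$, because $G$ is concave and $G'(k)=c$. Choose $q$ and $\delta$ small, and then $n$ large. Expected welfare is then at most $G(k)-ck+\varepsilon\le G(k)-C^*+\varepsilon$. ∎
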